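# Contextual Decision-Making with Knapsacks: The Price of Learning the Online Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual decision-making with knapsacks, where rewards and consumptions depend on an external factor revealed only after the agent acts. Earlier work obtains $\widetilde O(1)$ regret over $T$ rounds when the fluid LP has a unique non-degenerate solution. Otherwise the fluid benchmark itself can be $\Omega(\sqrt T)$ too large. We ask what a learner can achieve against the optimal online policy, with no condition on the LP.

With $N\ge T$ historical samples, the answer is $\Theta(T^{3/2}/N)$. In every finite model, a plug-in policy attains this regret on average over any smooth family of distributions. In one fixed model, no algorithm does better. Thus $\Theta(T^{3/2})$ samples are necessary and sufficient for constant average regret. Without historical samples, $o(\sqrt T)$ regret fails for almost every distribution in an open set, even with full information.

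We also locate the obstruction. Three resources suffice for the lower bound, whereas one algorithm, with no historical samples and only partial feedback, has $\widetilde O(T^{1/3})$ regret on every instance with at most two resources. For any number of resources, it is within $o(\sqrt T)$ of every policy that spends evenly over time.

## 1 Introduction

In contextual decision-making with knapsacks (CDMK), an agent spends a fixed stock of $n$ resources over $T$ rounds. In round $t$ she sees a request $\theta_t$ and commits to an action $a_t$. An external factor $\gamma_t$ then determines her reward $r(\theta_t,a_t,\gamma_t)$ and consumption $\mathbf c(\theta_t,a_t,\gamma_t)$. She knows these two functions, but not the distributions of $\theta_t$ and $\gamma_t$.

Chen et al. [1] proved that re-solving the fluid LP gives $\widetilde O(1)$ regret when its solution is unique and non-degenerate. They also showed that, under degeneracy, the fluid value can exceed the *online optimum* by $\Omega(\sqrt T)$. The online optimum is the reward of the best policy that knows the distributions, so this gap does not measure the difficulty of learning. Indeed, without an external factor, a learner comes within $O(1)$ of the online optimum on every finite instance [8, 9].

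One might expect the same with an external factor, at least when it is always revealed afterwards. The following example suggests why this could fail.

**Example 1.1 (Sequencing under a common shock).** A plant must run equally many jobs of two kinds. A shock occurs with probability $p$ in each round. It raises material use on a job of the first kind and lowers it equally on a job of the second kind. Expected total use does not depend on $p$, so the fluid plan needs no learning.

Jobs of the second kind have two modes, with the same means but with the risk placed on different materials. A planner who knows $p$ runs the first kind first, compares usage with its expectation, and chooses modes accordingly. A learner who sees high usage cannot tell whether it reflects bad luck, which stays in the final balance, or a large $p$, which will cancel out.

Can a learner match the online optimum on every instance, or at least for almost every distribution? If not, how much data does it need, and what can it achieve with none?

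### 1.1 Our Contributions

**The online optimum costs $\Theta(T^{3/2})$ samples.** Suppose the agent has $N$ historical samples. In every finite model, running the optimal policy for a slightly perturbed estimate gives average regret $O(T^{3/2}/N)$ (Theorem 3.1). The average can be over any smooth family, including a family of degenerate instances. Conversely, in a fixed three-resource model, every algorithm has average regret $\Omega(T^{3/2}/(N+T))$ for all $N\ge0$ (Theorem 4.1). The bounds match up to constants for all $N\ge T$.

**The $\sqrt T$ rate persists beyond the worst case.** For $N=0$, every algorithm fails to have $o(\sqrt T)$ regret at almost every member of a fixed one-parameter family. With five resources, it fails at almost every point of an open set of distributions (Corollary 4.2). These bounds hold with full information, a single request type and four values of the external factor.

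**Two resources are learnable, and so is even spending.** One algorithm has $\widetilde O(T^{1/3})$ regret on every instance with $n\le2$, using partial feedback and $N=0$ (Theorem 5.2). Hence $o(\sqrt T)$ regret on all $n$-resource instances is possible exactly when $n\le2$. For every $n$, the same algorithm is within $o(\sqrt T)$ of all policies whose cumulative consumption is linear up to $o(T)$ (Theorem 5.3).

*Table 1: Regret bounds for finite supports.*

| Setting | Benchmark | Regret | Source |
|---|---|---|---|
| Unique non-degenerate LP solution | Fluid | $\widetilde O(1)$ | [1] |
| No external factor | Hindsight | $O(1)$ | [8, 9] |
| Any model, $N\ge1$, on average | Online optimum | $O(T^{3/2}/N)$ | Theorem 3.1 |
| A model with $n=3$, $N\ge0$, on average | Online optimum | $\Omega(T^{3/2}/(N+T))$ | Theorem 4.1 |
| Every instance with $n\le2$, $N=0$ | Online optimum | $\widetilde O(T^{1/3})$ | Theorem 5.2 |
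| Every instance, $N=0$ | Evenly spending policies | $o(\sqrt T)$ | Theorem 5.3 |

### 1.2 Related Work

**Contextual decision-making and bandits with knapsacks.** Worst-case regret $\widetilde O(\sqrt T)$ is known in several feedback models [1, 2, 3]. Faster rates in [1, 4] require structural conditions on the LP. The $\sqrt T$ lower bounds of [4] use instances that vary with $T$. The lower bounds in [1] and [13] compare with a fluid or hindsight relaxation, and apply to informed policies too. Ours separates learners from informed policies on fixed instances.

**Regret without non-degeneracy.** When consumption is known before acting, constant regret is possible under degeneracy, with known [5, 6, 7] or unknown [8, 9] distributions. Wang and Wang [12] compare directly with the online optimum in pricing.

The closest work to Section 5 is by Li, Wang and Zhang [10]. They obtain constant regret against the online optimum for a *known* multinomial logit model. They observe that tied fluid solutions can differ by $\sqrt T$ through their variances, and they correct the fluid benchmark by a Gaussian term; see also [11]. Our corrected benchmark follows this idea, but allows general consumption and adaptive choice among tied solutions. Comparators restricted by their spending pattern appear in adversarial budgeted learning [14].

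**Techniques.** We use the optimality martingale as in [15], Le Cam's two-point method, and Hoffman's error bound [17]. The rounding step of Algorithm 2 is in the spirit of Hodges' estimator [16]. Its steering step adapts control with a guide [18]. Smoothing a Bellman inequality follows [19].

## 2 Preliminaries

A *model* consists of finite sets $\Theta,A,\Gamma$, a reward function $r$ with values in $[0,1]$, a consumption function $\mathbf c$ with values in $[0,1]^n$, and a vector $\boldsymbol\rho\in(0,1]^n$. The null action $0\in A$ earns and consumes nothing. An *instance* adds a pair $P=(u,v)$ of full-support mass functions on $\Theta$ and $\Gamma$. All $\theta_t\sim u$ and $\gamma_t\sim v$ are independent.

The budget starts at $\mathbf B_1=\boldsymbol\rho T$ and evolves as $\mathbf B_{t+1}=\mathbf B_t-\mathbf c_t$. An action is *admissible* if $\mathbf c(\theta_t,a,\gamma)\le\mathbf B_t$ for all $\gamma$. A *policy* $\pi$ is a possibly randomized, non-anticipating rule that takes admissible actions. Its expected total reward is $\mathrm{Rew}(\pi,P)$.

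**The online optimum.** Let $V^{\rm ON}(P)=\max_\pi\mathrm{Rew}(\pi,P)$. Dynamic programming gives an optimal policy $\pi_P$ that depends only on $(t,\mathbf B_t,\theta_t)$. An *algorithm* sees $T$ and $N$ independent samples of $(\theta,\gamma)$, and selects a policy $\pi$. This policy may keep learning during the horizon. The regret is
$$\mathrm{Reg}_{T,N}(P)=V^{\rm ON}(P)-\mathbb E\,\mathrm{Rew}(\pi,P).$$

**The fluid benchmark.** A *control* $\phi$ assigns to each request a distribution on $A$. Its expected one-round reward $R_P\phi$ and consumption $\mathbf C_P\phi$ are linear in $\phi$. Put
$$J(P,\boldsymbol\kappa)=\max\{R_P\phi:\mathbf C_P\phi\le\boldsymbol\kappa\},\qquad J(P)=J(P,\boldsymbol\rho).$$
Let $\Phi^*(P)$ be the set of optimal controls for $J(P)$. The optimal prices form the nonempty polytope $\Lambda(P)$ of all $\lambda\ge0$ such that
$$\Delta_\lambda(\phi):=J(P)-R_P\phi-\lambda\cdot(\boldsymbol\rho-\mathbf C_P\phi)\ge0\quad\text{for all }\phi.$$
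Let $h(x)=\max_{\lambda\in\Lambda(P)}\lambda\cdot x$. By LP duality,
$$J(P,\boldsymbol\rho-x)=J(P)-h(x)\quad\text{for all sufficiently small }x.\tag{1}$$
Mixing a control with the null action shows that $J(\cdot,\boldsymbol\kappa)$ is Lipschitz, uniformly over $\boldsymbol\kappa\ge\boldsymbol\rho/2$.

**Information feedback model.** As in [1], full feedback reveals $\gamma_t$ after every round, and partial feedback reveals it only if $a_t\ne0$. Our lower bounds allow full feedback. Our algorithms need only partial feedback.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_k$ is the $L^k$ norm of a random variable. The letter $C$ denotes constants independent of $T$ and $N$.

## 3 The Plug-In Policy

A *smooth family* is an injective $C^2$ immersion $\vartheta\mapsto P_\vartheta$ from an open set $\mathcal O\subset\mathbb R^d$ into the full-support distributions. The set of all full-support distributions is one example. Fix a compact set $\mathcal K\subset\mathcal O$.

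> **Algorithm 1: Perturbed Plug-In.**
> 1. Compute the empirical distributions $\widehat P$ of the $N$ samples.
> 2. Choose $\bar\vartheta\in\mathcal K$ minimizing $|P_{\bar\vartheta}-\widehat P|$.
> 3. Draw $\widehat\vartheta\sim\mathcal N(\bar\vartheta,I/N)$.
> 4. If $\widehat\vartheta\in\mathcal O$, run the optimal policy for $P_{\widehat\vartheta}$. Otherwise play the null action.

**Theorem 3.1.** *For every model, smooth family and compact $\mathcal K$, there is a constant $C$ such that Algorithm 1 satisfies, for all $T,N\ge1$,*
$$\int_{\mathcal K}\mathrm{Reg}_{T,N}(P_\vartheta)\,d\vartheta\le C\,\frac{T^{3/2}}N.$$

The usual first-order estimate gives $O(T/\sqrt N)$, which would call for $T^2$ samples. Our improvement rests on two facts. The reward of an optimal policy has second derivatives of order at most $T^{3/2}$ in the distribution. The kinks of $V^{\rm ON}$, where the optimal policy changes, can be handled by averaging.

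## 4 A Matching Lower Bound

The hard model has one request type, $\Gamma=\{0,1\}\times\{-1,1\}$, and $\rho^i=1/2$ for every resource. Write $\gamma=(x,e)$ and fix a small $\eta\in(0,1]$. There are five *working actions*, $\mathsf A$ and $\mathsf B_{s,\sigma}$ for $s,\sigma\in\{-1,1\}$, with associated vectors
$$\begin{aligned}\xi(\mathsf A)&=(x,\;x,\;2,\;0,\;0),\\ \xi(\mathsf B_{s,\sigma})&=\big(-x+(\eta s+1)\sigma e,\;-x+(\eta s-1)\sigma e,\;-2,\;\sigma,\;s\sigma\big).\end{aligned}$$
A working action consumes $\boldsymbol\rho+\xi/6$ and earns $\frac12+\frac1{100}\sum_i\xi^i$. For each resource $i$ there is also a *repair action*. It consumes $1/3$ of resource $i$ and $1/2$ of each other resource, and earns $\frac12-\frac2{100}$.

Call this model $\mathcal M_5$. We parametrize the distributions on $\Gamma$ by
$$p=\Pr[x=1],\qquad\mu_0=\mathbb E[e\mid x=0],\qquad\mu_1=\mathbb E[e\mid x=1].$$
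The model $\mathcal M_3$ keeps only the first three coordinates, their repair actions, and $\sigma=1$. In $\mathcal M_3$ we always take $\mu_0=\mu_1=0$.

**Theorem 4.1.** *There are constants $\eta,\mu^*,c>0$ with the following property. Consider $\mathcal M_3$, or $\mathcal M_5$ with fixed $|\mu_0|,|\mu_1|\le\mu^*$. For every open interval $I\subset(1/4,3/4)$, all $T\ge T_0(I)$, all $N\ge0$ and every algorithm with full feedback,*
$$\frac1{|I|}\int_I\min\{\mathrm{Reg}_{T,N}(p),\sqrt T\}\,dp\ge c\,\frac{T^{3/2}}{N+T}.$$

**Corollary 4.2.** *Every algorithm satisfies $\limsup_{T\to\infty}\mathrm{Reg}_{T,0}/\sqrt T\ge c$ for almost every $p\in(1/4,3/4)$ in $\mathcal M_3$. In $\mathcal M_5$, the same holds for almost every distribution in a fixed nonempty open subset of the simplex on $\Gamma$.*

"Almost every" cannot be replaced by "every", since an algorithm may be tuned to one distribution.

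We now describe the idea. Define the loss $\mathcal L=100(T/2-\sum_tr_t)$. For a good policy it is essentially $\sum_i|\sum_t\xi_t^i|$. The third coordinate forces about $H=\lfloor T/2\rfloor$ actions of each kind. The sign $s$ shifts a little variance between the first two resources. It is best to give that variance to the resource whose predicted final balance is farther from zero. As in Example 1.1, the prediction depends on $p$.

Let $L_\pi(p)=\mathbb E_p\mathcal L$ and $L^*(p)=\min_\pi L_\pi(p)$. For a fixed policy, $L_\pi$ is a polynomial. The key lemma says that every nearly optimal policy has a strongly convex loss.

**Lemma 4.3 (Curvature).** *There are $\eta,\mu^*,\tau\in(0,1]$, $c_1>0$ and a continuous function $k\le2$ such that the following hold for all large $T$, uniformly over $p\in[1/4,3/4]$ and $|\mu_0|,|\mu_1|\le\mu^*$.*

1. $L^*(p)\le(k(p)+\eta\tau)\sqrt H$.
2. *Every policy with $L_\pi(p)\le(k(p)+4\eta\tau)\sqrt H$ has $L_\pi''(p)\ge c_1H^{3/2}$.*

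The lower envelope $L^*$ is only $O(\sqrt T)$, so it cannot share this curvature on average. An error $\delta$ in $p$ therefore costs about $T^{3/2}\delta^2$, and $\delta^2$ is at least of order $1/(N+T)$.

## 5 Learning without Historical Samples

We first define a benchmark that is learnable on every instance. Write the fluid LP in standard form, with variables $\phi(\theta,a)$ for all $a\in A$ and one slack per resource. Its *data matrix* is the constraint matrix bordered by the right-hand side and the objective row.

List, in a fixed order, the bases whose dual solutions are optimal. Let $\lambda_1,\lambda_2,\dots$ be their price vectors, whose convex hull is $\Lambda(P)$. Let $D_P$ be the matrix with rows $(\lambda_i-\lambda_1)^\top$. Define
$$U^P_0(y)=\max_iy_i,\qquad U^P_t(y)=\min_{\phi\in\Phi^*(P)}\mathbb E_{P,\phi}\,U^P_{t-1}\big(y+D_P(\mathbf c-\boldsymbol\rho)\big),\tag{2}$$
and put $G_T(P)=U^P_T(0)$.

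The increments in (2) have mean zero by complementary slackness. Hence $G_T$ is nondecreasing in $T$ and $0\le G_T\le C\sqrt T$. It is the least expected cost of the fluctuations in consumption when every round uses a fluid-optimal control.

> **Algorithm 2: Estimate, Round, Steer, Settle.** Put $\delta=T^{-1/3}\log T$, $T_1=\lceil T^{2/3}\rceil$, $T_3=\lceil T^{2/3}\log^2T\rceil$ and $T_2=T-T_1-T_3$. Play the null action whenever a budget is below $1$ or a step is undefined.
>
> 1. *Estimate ($T_1$ rounds).* Play a non-null action for $\lceil\log^2T\rceil$ rounds. Afterwards use a control in $\Phi^*(\widehat P)$, where $\widehat P$ is the current empirical estimate.
> 2. *Round.* Among all $Q$ with $|Q-\widehat P|\le\delta$, choose one whose data matrix has the most vanishing minors.
> 3. *Steer ($T_2$ rounds).* Start with $Z=0$. With $t$ rounds of this phase left, choose $y$ minimizing
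> $$U_t^Q(y)+\sqrt{|D_QZ-y|^2+t\delta\log T}$$
> among sums of $T_2-t$ vectors of the form $D_Q(\mathbf c(\theta,a,\gamma)-\boldsymbol\rho)$. Use a control $\phi$ attaining $U_t^Q(y)$ in (2). Add the realized $\mathbf c-\mathbf C_Q\phi$ to $Z$.
> 4. *Settle ($T_3$ rounds).* Use an optimal control for $J(Q,\boldsymbol\kappa)$, where $\boldsymbol\kappa=\boldsymbol\rho-(Z+T^{1/3}\log^4T\cdot\mathbf 1)/T_3$.

Rounding recovers the exact pattern of ties in the true LP. Estimation errors then enter the drift of $D_QZ$ only at second order. In the next three theorems, constants may depend on the instance.

**Theorem 5.1.** *On every instance, the expected reward of Algorithm 2 under partial feedback is at least $TJ(P)-G_T(P)-O(T^{1/3}\log^4T)$.*

**Theorem 5.2.** *If $\dim\Lambda(P)\in\{0,1,n\}$, then Algorithm 2 has $\mathrm{Reg}_{T,0}(P)=O(T^{1/3}\log^4T)$. In particular, this holds on every instance with $n\le2$.*

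For general $n$, define the *unevenness* of a policy by
$$\omega(\pi)=\frac1T\max_{t\le T}\mathbb E\Big|\sum_{s\le t}\mathbf c_s-\frac tT\sum_{s\le T}\mathbf c_s\Big|.$$

**Theorem 5.3.** *On every instance and for every policy $\pi$, possibly depending on $P$, the expected reward of Algorithm 2 is at least*
$$\mathrm{Rew}(\pi,P)-C\sqrt T\,\big(\omega(\pi)+T^{-1/2}\big)^{1/8}.$$

Thus an informed policy can stay $\Omega(\sqrt T)$ ahead of Algorithm 2 only by departing from even spending by $\Omega(T)$, as the planner in Example 1.1 does.

## 6 Concluding Remarks

With an external factor, replacing the fluid benchmark by the online optimum does not remove the $\sqrt T$ barrier. The barrier appears at three resources, and reducing the average regret to a constant takes $\Theta(T^{3/2})$ samples.

Our results have three limitations. The upper bound $T^{3/2}/N$ is an average, and we do not prove it at every distribution. We do not claim that the exponent $1/3$ for two resources is optimal. Finally, the lower bound for $\mathcal M_5$ survives perturbation of the distribution, but it uses exact ties in the known functions $r$ and $\mathbf c$.

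---

# Appendix

Appendix A proves the plug-in bound. Appendix B analyzes a sign-prediction game, reduces the hard model to it, and derives the lower bounds. Appendix C analyzes Algorithm 2 and compares its benchmark with other policies.

## A Missing Proofs in Section 3

### A.1 Sensitivity of an Optimal Policy

**Lemma A.1.** *Let $\mathcal P$ be a compact set of full-support distributions. For each $Q\in\mathcal P$ there is a vector $g_Q$ with $|g_Q|\le CT$ such that, for all $P\in\mathcal P$,*
$$|\mathrm{Rew}(\pi_Q,P)-V^{\rm ON}(Q)|\le CT|P-Q|,\tag{3}$$
$$|\mathrm{Rew}(\pi_Q,P)-V^{\rm ON}(Q)-g_Q\cdot(P-Q)|\le CT^{3/2}|P-Q|^2.\tag{4}$$
*In particular, $V^{\rm ON}$ is $CT$-Lipschitz on $\mathcal P$.*

*Proof.* Let $V_t(\mathbf b)$ be the optimal value under $Q$ with $t$ rounds and budget $\mathbf b$. We first show that
$$0\le V_t(\mathbf b)-V_t(\mathbf b')\le C\qquad\text{if }\mathbf b'\ge0\text{ and }\mathbf b-\mathbf b'\in[0,1]^n.\tag{5}$$
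By compactness and full support, there is $c_{\min}>0$ such that each expected consumption $\mathbb E_\gamma c^i(\theta,a,\gamma)$ is at least $c_{\min}$, unless $c^i(\theta,a,\cdot)\equiv0$.

With budget $\mathbf b'$, simulate the optimal policy for $\mathbf b$ and skip its inadmissible actions. The simulated budget never exceeds the real one by more than $1$. If resource $i$ causes a skip, the simulated budget of $i$ is therefore below $2$, and the action consumes at least $c_{\min}$ of it in expectation. Total simulated consumption of $i$ in such rounds is below $2$. So the expected number of skips is at most $2n/c_{\min}$, which proves (5).

Under $Q$ and $\pi_Q$, the process $\sum_{s\le t}r_s+V_{T-t}(\mathbf B_{t+1})$ is a martingale. Its increments are bounded by (5). Hence $Y=\sum_tr_t-V^{\rm ON}(Q)$ satisfies
$$\mathbb E_QY=0,\qquad\mathbb E_QY^2\le CT,\qquad\mathbb E_Qe^{sY}\le e^{CTs^2}\quad(s\in\mathbb R).$$
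The relative entropy of the $T$ rounds under $P$ with respect to $Q$ is at most $CT|P-Q|^2$. The entropy inequality gives $s\,\mathbb E_PY\le CT|P-Q|^2+CTs^2$. Taking $s=\pm|P-Q|$ proves (3).

The likelihood ratio is $\prod_{i=1}^{2T}(1+z_i)$, with one factor for each request and each external factor. Under $Q$ the $z_i$ are independent and centered. They are linear in $P-Q$ and bounded by $C|P-Q|$. Define $g_Q\cdot(P-Q)=\mathbb E_Q[Y\sum_iz_i]$. Cauchy–Schwarz gives $|g_Q|\le CT$.

If $T|P-Q|^2\le1$, then
$$\mathbb E_Q\Big(\prod_i(1+z_i)-1-\sum_iz_i\Big)^2=\prod_i(1+\mathbb E_Qz_i^2)-1-\sum_i\mathbb E_Qz_i^2\le CT^2|P-Q|^4,$$
and Cauchy–Schwarz gives (4). Otherwise $T|P-Q|\le T^{3/2}|P-Q|^2$, and (4) follows from (3). ∎

### A.2 Proof of Theorem 3.1

Let $\mathcal K_j$ be the closed $jr_0$-neighborhood of $\mathcal K$, with $r_0>0$ chosen so that $\mathcal K_3\subset\mathcal O$. Write $V(x)=V^{\rm ON}(P_x)$ and
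$$\mathcal R(x,y)=V(y)-\mathrm{Rew}(\pi_{P_x},P_y)\ge0.$$
For $x\in\mathcal K_2$ and $|\delta|\le r_0$, we have $|P_{x+\delta}+P_{x-\delta}-2P_x|\le C|\delta|^2$. Add (4) at $x+\delta$ and $x-\delta$, and drop $\mathcal R(x,x-\delta)\ge0$. This gives
$$\mathcal R(x,x+\delta)\le V(x+\delta)+V(x-\delta)-2V(x)+CT^{3/2}|\delta|^2.$$
Take a smooth $\chi\ge0$ that equals $1$ on $\mathcal K_1$ and is supported in $\mathcal K_2$. Integrate against $\chi$ and move the second difference onto $\chi$. Since $0\le V\le T$,
$$\int_{\mathcal K_1}\mathcal R(x,x+\delta)\,dx\le CT^{3/2}|\delta|^2.\tag{6}$$

Now let the true parameter be $\vartheta\in\mathcal K$. An injective immersion is bi-Lipschitz on compact sets, so $|\bar\vartheta-\vartheta|\le C|\widehat P-P_\vartheta|$. By Hoeffding's inequality, $\mathbb E\exp(bN|\bar\vartheta-\vartheta|^2)\le C$ for some $b\in(0,1/2]$. Also,
$$\tfrac12|x-\bar\vartheta|^2\ge\tfrac b2|x-\vartheta|^2-b|\bar\vartheta-\vartheta|^2.$$
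So the density of $\widehat\vartheta$ at $\vartheta-\delta$ is at most $CN^{d/2}e^{-bN|\delta|^2/2}$, uniformly in $\vartheta$.

The event $|\widehat\vartheta-\vartheta|>r_0$ contributes at most $CT/N$ to the regret. By (6), the rest of the integrated regret is at most
$$C\int N^{d/2}e^{-bN|\delta|^2/2}\,T^{3/2}|\delta|^2\,d\delta\le CT^{3/2}/N.\qquad∎$$

## B Missing Proofs in Section 4

In B.1–B.3, the constants $C$ are absolute. All $o(\cdot)$ terms are uniform in $p$, $\mu_0$, $\mu_1$ and the policy. We assume $\mu^*\le1/2$ and treat $\mathcal M_5$. For $\mathcal M_3$, delete the last two coordinates and put $\sigma=1$ and $\mu_0=\mu_1=0$ throughout.

Put $q=p(1-p)$. Consider $m$ independent Bernoulli$(p)$ coins with centered sum $S$, and further variables whose conditional law given the coins does not depend on $p$. Differentiating the likelihood gives, for any fixed function $f$,
$$\frac{d^2}{dp^2}\mathbb E_pf=\mathbb E_p[f\,\Xi_m(S)],\qquad\Xi_m(S)=\frac{S^2-(1-2p)S-mq}{q^2}.\tag{7}$$
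For $p\in[1/5,4/5]$, we have $\Xi_m\ge-Cm$ pointwise and $\|\Xi_m\|_2\le Cm$. The corresponding weight for the third derivative is a sum of $\binom m3$ bounded orthogonal terms. Hence
$$\Big|\frac{d^3}{dp^3}\mathbb E_pf\Big|\le Cm^{3/2}\|f\|_2.\tag{8}$$

### B.1 A Sign-Prediction Game

For $j\le H$, let $\alpha_j,\beta_j$ be Bernoulli$(p)$ coins and $\varepsilon_j$ fair signs, all independent. Let $(\mathcal G_j)$ be a filtration in which all the $\alpha_j$ are $\mathcal G_0$-measurable, and $(\beta_j,\varepsilon_j)$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. For predictable signs $s_j$, put
$$X=\sum_j(\alpha_j-\beta_j),\qquad Y=\sum_j\varepsilon_j,\qquad W=\sum_js_j\varepsilon_j,$$
$$\Upsilon=|X+Y|+|X-Y|,\qquad\psi=\operatorname{sgn}(X+Y)+\operatorname{sgn}(X-Y),$$
where $\operatorname{sgn}0=1$. The conditional means of $X$ and $Y$ given $\mathcal G_{j-1}$ are
$$m_j=\sum_{i\le H}(\alpha_i-p)-\sum_{i<j}(\beta_i-p),\qquad y_j=\sum_{i<j}\varepsilon_i.$$
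Let $W^*$ correspond to $s_j^*=\operatorname{sgn}(m_j)\operatorname{sgn}(y_j)$. Put $S^\circ=\sum_j(\alpha_j+\beta_j-2p)$ and $\Xi^\circ=\Xi_{2H}(S^\circ)$.

**Lemma B.1.** *There are continuous functions $k_0\le2$ and $k_1\ge0$, and a constant $c_0>0$, such that:*

*(a) $\mathbb E\Upsilon=(k_0(p)+o(1))\sqrt H$ and $\mathbb E[\psi W^*]=-(k_1(p)+o(1))\sqrt H$.*

*(b) $\mathbb E[\psi(W-W^*)]\ge-o(\sqrt H)$. For each $\zeta>0$ there is $\tau>0$ such that, for large $H$, the bound $\mathbb E[\psi(W-W^*)]\le6\tau\sqrt H$ implies $\|W-W^*\|_2\le\zeta\sqrt H$.*

*(c) $\mathbb E[\Upsilon\Xi^\circ]=o(H^{3/2})$, and $\mathbb E[\psi W^*\Xi^\circ]\ge c_0H^{3/2}$ for large $H$.*

*Proof.* Averaging over $\varepsilon_j$ gives
$$\mathbb E[\psi\varepsilon_j\mid\mathcal G_{j-1}]=\Pr[X+Y-\varepsilon_j\in\{-1,0\}\mid\mathcal G_{j-1}]-\Pr[X-Y+\varepsilon_j\in\{-1,0\}\mid\mathcal G_{j-1}].$$
The future summands $-\beta_i\pm\varepsilon_i$ have span one and variance $1+q$. The local limit theorem [20, Chapter VII] says that each point probability of a sum of $m$ such terms equals the matching normal density up to $o(m^{-1/2})$. This is uniform in the point and in $p\in[1/5,4/5]$.

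Let $\varphi_t$ be the centered normal density with variance $(1-t)(1+q)$, and set
$$g_t(m,y)=2\big(\varphi_t(m-y)-\varphi_t(m+y)\big),\qquad\widehat g_j=g_{j/H}\big(m_j/\sqrt H,\,y_j/\sqrt H\big).$$
The function $g_t$ has the sign of $my$. For all predictable signs we obtain
$$\mathbb E[\psi W]=-H^{-1/2}\sum_{j<H}\mathbb E[s_j\widehat g_j]+o(\sqrt H).\tag{9}$$
Here we apply the limit theorem for $j\le(1-\iota)H$ and then let $\iota\to0$. The remaining terms total $O(\sqrt{\iota H})$ on either side, because each is $O((H-j+1)^{-1/2})$.

Let $\mathsf m_t,\mathsf y_t$ be independent centered normals with variances $q(1+t)$ and $t$. They are the limits of $(m_j,y_j)/\sqrt H$ as $j/H\to t$. Define
$$F_p(z)=\int_0^1\mathbb E\big[\operatorname{sgn}(\mathsf m_t+z(1-t))\operatorname{sgn}(\mathsf y_t)\,g_t(\mathsf m_t,\mathsf y_t)\big]\,dt.$$
Keep the rule $s^*$ tuned to $p$, but let the coins have bias $p'=p+z/\sqrt H$, where $|z|\le1$. The statistic used by the rule then equals the true conditional mean of $X$ plus $z(H-j+1)/\sqrt H$. By (9) at $p'$ and the central limit theorem,
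$$H^{-1/2}\,\mathbb E_{p'}[\psi W^*]\to-F_p(z),\qquad H^{-1/2}\,\mathbb E_{p'}\Upsilon\to k_0(p):=2\,\mathbb E|\mathcal N(0,1+2q)|.\tag{10}$$
Taking $z=0$ proves (a), with $k_1(p)=F_p(0)$.

For (b), equation (9) gives
$$\mathbb E[\psi(W-W^*)]=2H^{-1/2}\sum_{j<H}\mathbb E\big[|\widehat g_j|\mathbf 1\{s_j\ne s_j^*\}\big]+o(\sqrt H).$$
This proves the first claim. For $0<t<1$, $g_t(\mathsf m_t,\mathsf y_t)\neq0$ almost surely. So there is $b>0$ such that $\sum_{j<H}\Pr[|\widehat g_j|<b]\le\zeta^2H/8$ for large $H$. Therefore
$$\|W-W^*\|_2^2=4\sum_j\Pr[s_j\ne s_j^*]\le\big(\zeta^2/2+12\tau/b+o(1)\big)H.$$
A small $\tau$ gives the second claim.

For (c), observe that
$$F_p(0)-F_p(z)=2\int_0^1\mathbb E\big[|g_t(\mathsf m_t,\mathsf y_t)|\,\mathbf 1\{\operatorname{sgn}(\mathsf m_t+z(1-t))\ne\operatorname{sgn}\mathsf m_t\}\big]\,dt.$$
Restrict to $t\in[1/4,1/2]$, $y\in[1,2]$ and $|m|\le1$. There the joint density is bounded below, and so is $|g_t(m,y)|/|m|$. Hence $F_p(0)-F_p(z)\ge c_0z^2$ for $|z|\le1$.

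Let $f(z)$ be either left-hand side in (10). Both $\Upsilon$ and $\psi W^*$ have $L^2$ norm $O(\sqrt H)$ under $p'$, so $|f'''|\le C$ by (8). Thus
$$f''(0)=\frac{f(z)+f(-z)-2f(0)}{z^2}+O(|z|).$$
Let $H\to\infty$ and then $z\to0$. For $\Upsilon$ we get $f''(0)\to0$. For $\psi W^*$ we get $\liminf f''(0)\ge2c_0$. Now (7) gives (c). ∎

### B.2 Reduction to the Game

Let $N_A,N_B,N_r,N_0$ count the $\mathsf A$, $\mathsf B$, repair and null rounds. Let $Z$ be the sum of $\xi$ over the working rounds. Let $\widetilde Z^i$ be $Z^i$ minus the number of repairs of resource $i$.

Total consumption of resource $i$ is $(T-N_0)/2+\widetilde Z^i/6$, so $\widetilde Z^i\le3N_0$. Hence $-\widetilde Z^i\ge|\widetilde Z^i|-6N_0$, and
$$\begin{aligned}\mathcal L=50N_0+N_r-\sum_i\widetilde Z^i&\ge20N_0+N_r+\sum_i|\widetilde Z^i|\\&\ge\max\Big\{\sum_i|Z^i|,\;N_0+N_r\Big\}.\end{aligned}\tag{11}$$
Since $Z^3=2(N_A-N_B)$, both $|N_A-H|$ and $|N_B-H|$ are at most $\mathcal L+1$.

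**Lemma B.2.** *Let $S=\sum_{t\le T}(x_t-p)$. A policy with $L_\pi(p)\le6\sqrt H$ can be coupled with the game, for some predictable signs, so that*
$$\mathcal L\ge\Upsilon+\eta\psi W-\mathcal E,\qquad\|\mathcal E\|_2\le C\big(\sqrt{\mu^*H}+H^{1/4}\big),\qquad\|S-S^\circ\|_2\le CH^{1/4}.$$

*Proof.* Draw the external factors from three independent i.i.d. lists: one for $\mathsf A$ rounds, one for $\mathsf B$ rounds, and one for the rest. This does not change the law of the run. Let $\alpha_j$ be the coins of the first list and $(\beta_j,e_j)$ the entries of the second. Attach to each $(\beta_j,e_j)$ a fair sign $e_j'$, independent of $\beta_j$, with $\Pr[e_j'\ne e_j]\le\mu^*$.

Let $\mathcal G_j$ be generated by the policy's random seed, the whole first and third lists, and the first $j$ triples $(\beta_i,e_i,e_i')$. Let $(s_j,\sigma_j)$ be the choice in the $j$th $\mathsf B$ round, or $(1,1)$ if $j>N_B$. These signs and the event $\{j\le N_B\}$ are $\mathcal G_{j-1}$-measurable. Thus $\varepsilon_j=\sigma_je_j'$ meets the assumptions of the game.

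Put $\mu=\mathbb Ee$ and remove the drifts:
$$Z^+=Z^1-\tfrac p2Z^3-\mu(\eta Z^5+Z^4),\qquad Z^-=Z^2-\tfrac p2Z^3-\mu(\eta Z^5-Z^4).$$
Then $|Z^+|+|Z^-|\le\sum_i|Z^i|\le\mathcal L$, and
$$\begin{aligned}Z^\pm={}&\sum_{j\le N_A}(\alpha_j-p)+\sum_{j\le N_B}\big(p-\beta_j+(\eta s_j\pm1)\varepsilon_j\big)\\&+\sum_{j\le N_B}(\eta s_j\pm1)\sigma_j(e_j-\mu-e_j').\end{aligned}\tag{12}$$
The last sum is a martingale with second moment at most $C\mu^*H$.

Replacing the upper limits of the first two sums by $H$ gives $X\pm Y+\eta W$. Whether an entry of a list is used depends only on its earlier entries, the other lists and the seed. So each replacement error is a martingale transform, with second moment at most $C(\mathbb E\mathcal L+1)\le C\sqrt H$. The same argument, including the third list, bounds $S-S^\circ$. Finally apply $|a+b|\ge|a|+b\operatorname{sgn}a$ with $a=X\pm Y$ and $b=\eta W$. ∎

### B.3 Proof of Lemma 4.3

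Put $k=k_0-\eta k_1$. We choose small constants in the order $\zeta,\tau,\eta,\mu^*$, and then take $T$ large.

*Part 2.* By Lemma B.2 we can write
$$\mathcal L=(\Upsilon+\eta\psi W^*)+\eta\psi(W-W^*)-\mathcal E+\mathcal F,\qquad\mathcal F\ge0.\tag{13}$$
For small $\mu^*$, we have $\|\mathcal E\|_2\le\eta\tau\sqrt H$. Taking expectations and using Lemma B.1(a),
$$\mathbb E\mathcal F+\eta\,\mathbb E[\psi(W-W^*)]\le6\eta\tau\sqrt H.$$
By Lemma B.1(b), it follows that $\mathbb E\mathcal F\le7\eta\tau\sqrt H$ and $\|W-W^*\|_2\le\zeta\sqrt H$.

By (7), $L_\pi''(p)=\mathbb E[\mathcal L\Xi]$ with $\Xi=\Xi_T(S)$. We have
$$|\Xi-\Xi^\circ|\le C|S-S^\circ|(|S|+|S^\circ|+1)+C.$$
The variables $S,S^\circ,\Upsilon,W^*$ have $L^4$ norm $O(\sqrt H)$. By Hölder's inequality, replacing $\Xi$ with $\Xi^\circ$ against the first term of (13) costs $O(H^{5/4})$. Lemma B.1(c) then bounds that term.

For the next two terms use Cauchy–Schwarz. For the last use $\mathcal F\ge0$ and $\Xi\ge-CH$. Together these give
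$$L_\pi''(p)\ge\big(\eta(c_0-C\zeta-C\tau)-o(1)\big)H^{3/2}.$$
For small $\zeta$ and $\tau$, this proves Part 2 with $c_1=\eta c_0/2$.

*Part 1.* Let $\ell=\lceil T^{2/3}\rceil$ and $H'=H-\ell$. Consider the following plan.

1. Play $\mathsf A$ for $H'$ rounds.
2. Play $\mathsf B$ for $H'$ rounds, with the signs $s_j^*$ of the game of length $H'$.
3. Thereafter alternate $\mathsf A$ and $\mathsf B$, with $s=1$.

In $\mathcal M_5$, alternate $\sigma$ among the rounds sharing a value of $s$. An informed policy can generate the $e_j'$ with private randomness, so the plan is non-anticipating.

Let $Z_t$ be the plan's partial sums. For $t\ge2H'$, the last three coordinates are bounded by $2$ in absolute value. The first two differ by $O(1)$ from the martingales in (12). By Azuma's and Doob's inequalities,
$$\Pr\Big[\max_{2H'\le t\le T}\sum_i|Z_t^i|>\ell\Big]=o(1/T),\qquad\mathbb E\max_{2H'\le t\le T}|Z_t-Z_{2H'}|\le C\sqrt\ell.$$

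Stop the plan at the first $t\ge2H'$ with
$$t+\sum_i\lceil\max(Z_t^i,0)\rceil\ge T-20.$$
Then repair each resource $i$ exactly $\lceil\max(Z_t^i,0)\rceil$ times, and finish with null actions. If any action would be inadmissible, play null from then on.

The left side of the stopping rule grows by at most $16$ per round. Outside the exceptional event above, the schedule therefore has $5\le N_0\le20$ and $\widetilde Z\le0$. It leaves at least $2$ units of every resource, so all its actions are admissible. By the identity in (11), its loss is at most $\sum_i|Z_t^i|+C$. Using (12), in the game of length $H'$,
$$L^*(p)\le\mathbb E|X+Y+\eta W^*|+\mathbb E|X-Y+\eta W^*|+\big(C\sqrt{\mu^*}+o(1)\big)\sqrt H.$$
Now use $|a+b|\le|a|+b\operatorname{sgn}a+2|b|\mathbf 1\{|a|\le|b|\}$. We have
$$\Pr[|X\pm Y|\le\eta|W^*|]\le\Pr[|X\pm Y|\le\sqrt{\eta H}]+\Pr[|W^*|\ge\sqrt{H/\eta}]\le C\sqrt\eta+o(1).$$
Cauchy–Schwarz and Lemma B.1(a) yield
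$$L^*(p)\le\big(k(p)+C\eta^{5/4}+C\sqrt{\mu^*}+o(1)\big)\sqrt H.$$
Given $\tau$, choose $\eta$ and then $\mu^*$ so that the error is below $\eta\tau$. ∎

### B.4 Proofs of Theorem 4.1 and Corollary 4.2

Put $\delta=a/\sqrt{N+T}$ for a small constant $a>0$. For $[p-\delta,p+\delta]\subset[1/4,3/4]$, define
$$b(p)=c_1H^{3/2}\delta^2-\big(L^*(p+\delta)+L^*(p-\delta)-2L^*(p)\big).$$
By Lemma A.1, $L^*$ is $CT$-Lipschitz. Thus $b(p)\le\eta\tau\sqrt H$ if $a$ is small. We claim that every policy satisfies
$$(L_\pi-L^*)(p+\delta)+(L_\pi-L^*)(p-\delta)\ge b(p).\tag{14}$$

We may assume that the left side is at most $\eta\tau\sqrt H$. By Part 1 of Lemma 4.3, $L_\pi$ is then at most $(k(p)+2\eta\tau+o(1))\sqrt H$ at both endpoints.

Since $\mathcal L\ge0$, (7) gives $L_\pi''\ge-CTL_\pi$. So the maximum $M$ of $L_\pi$ on the interval exceeds its larger endpoint value by at most $CT\delta^2M\le Ca^2M$. For small $a$, Part 2 of Lemma 4.3 therefore applies on the whole interval. It gives
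$$L_\pi(p+\delta)+L_\pi(p-\delta)\ge2L_\pi(p)+c_1H^{3/2}\delta^2\ge2L^*(p)+c_1H^{3/2}\delta^2,$$
which is (14).

By Pinsker's inequality, the laws of the $N$ samples under $p+\delta$ and $p-\delta$ have total variation distance at most $1/2$ for small $a$. Apply (14) on their common part. Writing $\bar R=\min\{\mathrm{Reg}_{T,N},\sqrt T\}$ and using $b(p)\le\sqrt T$, we obtain
$$200\big(\bar R(p+\delta)+\bar R(p-\delta)\big)\ge b(p).$$
Choose a smooth $0\le\chi\le1$ with compact support in $I$ and $\int\chi\ge|I|/2$. Integrate against $\chi$ and move the second difference of $L^*$ onto $\chi$. Since $0\le L^*\le50T$, for large $T$ we get
$$400\int_I\bar R\,dp\ge\delta^2\big(c_1H^{3/2}|I|/2-C_IT\big).$$
This proves Theorem 4.1, with $c$ independent of $I$.

For $N=0$, the functions $\bar R/\sqrt T$ lie in $[0,1]$. The reverse Fatou lemma gives $\int_I\limsup_T(\bar R/\sqrt T)\,dp\ge c|I|$ for every interval $I$. By Lebesgue differentiation, the integrand is at least $c$ almost everywhere. For $\mathcal M_5$, apply Fubini's theorem in $(p,\mu_0,\mu_1)$, which are smooth coordinates on the interior of the simplex. ∎

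## C Missing Proofs in Section 5

Fix the instance and write $J=J(P)$. If $J=0$, all rewards vanish and the theorems are trivial. Assume $J>0$ and $T$ large.

### C.1 Stability after Rounding

**Lemma C.1.** *Suppose $Q$ is sufficiently close to $P$ and its data matrix has at least as many vanishing minors. Then:*

*(a) $|D_Q-D_P|\le C|Q-P|$, and each control in $\Phi^*(P)$ is within $C|Q-P|$ of $\Phi^*(Q)$.*

*(b) For $\phi\in\Phi^*(Q)$ and $\lambda\in\Lambda(P)$, we have $R_P\phi=J+\lambda\cdot(\mathbf C_P-\mathbf C_Q)\phi$.*

*(c) For $\phi\in\Phi^*(Q)$, we have $|D_Q(\mathbf C_P-\mathbf C_Q)\phi|\le C|Q-P|^2$.*

*Proof.* Nonzero minors at $P$ keep their signs nearby. The hypothesis then forces all minors to have the same signs at $P$ and $Q$, including zeros.

The constraint matrix has full row rank, because the null and slack columns form an identity matrix. By Cramer's rule, the two LPs have the same bases. For each basis, the basic variables and reduced costs have the same signs at $P$ and $Q$.

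Feasible primal and dual solutions are both optimal exactly when the primal support is disjoint from the support of the reduced costs. So the same bases give optimal primal solutions at $P$ and $Q$, and likewise for the dual. Both optimal sets are bounded, so they are the convex hulls of these basic solutions. Basic solutions are Lipschitz near $P$, which proves (a).

It also follows that the support of $(\phi,\boldsymbol\rho-\mathbf C_Q\phi)$ is disjoint from the support of every optimal reduced-cost vector at $P$. On the slack variables this says $\lambda\cdot(\boldsymbol\rho-\mathbf C_Q\phi)=0$. On the other variables it says $\Delta_\lambda(\phi)=0$. Together these give (b).

Subtracting (b) for two prices gives $D_P(\mathbf C_P-\mathbf C_Q)\phi=0$. So the vector in (c) equals $(D_Q-D_P)(\mathbf C_P-\mathbf C_Q)\phi$, and (a) applies. ∎

### C.2 Proof of Theorem 5.1

We analyze the run that ignores the budget. We will show that, with probability $1-O(1/T)$, it leaves at least one unit of each resource. Its expected reward then differs from the algorithm's by $O(1)$. Every concentration bound below fails with probability $O(1/T)$, which also costs $O(1)$.

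*Estimation.* The decision to observe $\gamma_t$ precedes its draw, so the observed factors are i.i.d. By Hoeffding's inequality, an estimate based on $m$ observations has error at most $C\sqrt{\log T/m}$, simultaneously for all $m\le T$.

After the forced rounds, the error $e_t=|\widehat P-P|$ is therefore $o(1)$. The control used in round $t$ satisfies
$$R_P\phi_t\ge J-Ce_t\ge J/2,\qquad\mathbf C_P\phi_t\le\boldsymbol\rho+Ce_t\mathbf 1.$$
So every round of this phase is non-null with conditional probability at least $J/2$. By Azuma's inequality, at least $Jt/4$ factors are observed by each time $t\in[\log^2T,T_1]$. Hence $e_t\le C\sqrt{\log T/t}$.

This phase thus earns at least $T_1J-O(T^{1/3}\log T)$ in expectation. It consumes at most $\boldsymbol\rho T_1+O(T^{1/3}\log T)\mathbf 1$, and it ends with $|\widehat P-P|\le\delta$. So $P$ is a candidate in the rounding step, and Lemma C.1 applies with $|Q-P|\le2\delta$. We condition on such an outcome.

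*Steering.* For a random vector $\varrho$, a fixed vector $z$ and $s\ge0$, centering $\varrho$ and applying Jensen's inequality gives
$$\mathbb E\sqrt{|z+\varrho|^2+s}\le\sqrt{|z|^2+s+\mathbb E|\varrho|^2}+|\mathbb E\varrho|.\tag{15}$$

Let $\Psi_t$ be the minimum in Step 3, attained at $y$, and let $\phi$ be the control used. The increment of $D_QZ$ is $\xi=D_Q(\mathbf c-\boldsymbol\rho)$, drawn under $(P,\phi)$. Couple it maximally with the same quantity $\xi'$ drawn under $(Q,\phi)$. Then $\mathbb E|\xi-\xi'|^2\le C\delta\le\delta\log T$. Also $\mathbb E\xi'=0$, and $|\mathbb E\xi|\le C\delta^2$ by Lemma C.1(c).

The point $y+\xi'$ is a candidate in the next minimization. By (2) and (15),
$$\mathbb E[\Psi_{t-1}\mid\text{past}]\le\Psi_t+C\delta^2.$$
Since $\Psi_0\ge\max_i(D_QZ)_i$, at the end of the phase we have
$$\mathbb E\max_i(D_QZ)_i\le G_{T_2}(Q)+\sqrt{T\delta\log T}+CT\delta^2.\tag{16}$$

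Next, we claim that $U_t^Q(x)\le U_t^P(y)+\sqrt{|x-y|^2+C\delta t}$. This is clear for $t=0$. For the induction step, match the optimal control for $U_t^P(y)$ with a nearby control in $\Phi^*(Q)$, using Lemma C.1(a). The two increments are centered and can be coupled with mean squared difference $O(\delta)$, so (15) applies. It follows that
$$G_{T_2}(Q)\le G_T(P)+C\sqrt{\delta T}.$$

The drift of $Z$ is $O(\delta)$ per round. Hence $|Z|\le C\delta T$ by Azuma's inequality. Since $h(Z)-\lambda_1\cdot Z=\max_i(D_PZ)_i$, Lemma C.1(a) and (16) give
$$\mathbb E[h(Z)-\lambda_1\cdot Z]\le G_T(P)+O(T^{1/3}\log^2T).\tag{17}$$
By Lemma C.1(b), this phase earns $T_2J+\lambda_1\cdot\mathbb EZ$ in expectation. It consumes at most $\boldsymbol\rho T_2+Z$.

*Settling.* We have $|\boldsymbol\kappa-\boldsymbol\rho|=O(1/\log T)$. By (1), the conditional expected reward of this phase is at least
$$T_3\big(J(P,\boldsymbol\kappa)-C\delta\big)\ge T_3J-h(Z)-O(T^{1/3}\log^4T).$$
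Its consumption is at most
$$T_3\boldsymbol\kappa+C\big(\delta T_3+\sqrt{T_3\log T}\big)\mathbf 1\le\boldsymbol\rho T_3-Z-\tfrac12T^{1/3}\log^4T\cdot\mathbf 1.$$
The three phases together therefore leave at least one unit of each resource. Adding their rewards and using (17) proves the theorem. ∎

### C.3 A Decomposition for Arbitrary Policies

Let $\phi_t$ be the control that a policy uses in round $t$, given the past. Put
$$M_t=\sum_{s\le t}(\mathbf c_s-\mathbf C_P\phi_s),\qquad\mathcal D=TJ-\sum_tR_P\phi_t.$$
Then $M_t$ is a martingale and $\mathbb E\mathcal D=TJ-\mathrm{Rew}(\pi,P)$. For every $\lambda\in\Lambda(P)$,
$$\mathcal D=\sum_t\Delta_\lambda(\phi_t)+\lambda\cdot\mathbf B_{T+1}+\lambda\cdot M_T.\tag{18}$$
In particular $\mathcal D\ge h(M_T)$. By Theorem 5.1, it suffices to bound $\mathbb Eh(M_T)$ below by $G_T$, up to the stated errors.

We may assume $\mathbb E\mathcal D\le G_T\le C\sqrt T$, since otherwise Theorem 5.1 already gives the conclusion. Write $\Delta=\sum_i\Delta_{\lambda_i}$ and $D=D_P$. Then (18) gives
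$$\mathbb E\sum_t\Delta(\phi_t)+\mathbb E\,\lambda_1\cdot\mathbf B_{T+1}+\mathbb E|\mathcal D|\le C\sqrt T.\tag{19}$$
The entries of $D(\mathbf C_P\phi-\boldsymbol\rho)$ are $\Delta_{\lambda_i}(\phi)-\Delta_{\lambda_1}(\phi)$, so
$$|D(\mathbf C_P\phi-\boldsymbol\rho)|\le C\Delta(\phi).\tag{20}$$
Hoffman's bound [17] states that the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining inequalities. Hence, for every control,
$$\operatorname{dist}(\phi,\Phi^*(P))\le C\big(|(\mathbf C_P\phi-\boldsymbol\rho)^+|+(J-R_P\phi)^+\big).\tag{21}$$

### C.4 Proof of Theorem 5.2

Apply C.3 to an optimal policy.

*Case $\dim\Lambda(P)=n$.* Here $D$ is injective. By (20), $|\mathbf C_P\phi-\boldsymbol\rho|\le C\Delta(\phi)$, and therefore $J-R_P\phi\le C\Delta(\phi)$. By (21), each $\phi_t$ is within $C\Delta(\phi_t)$ of a predictable $\phi_t'\in\Phi^*(P)$.

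Couple the actions of $\phi_t$ and $\phi_t'$ maximally, using the same request and external factor. Let $M'$ be the martingale of the second sequence. By (19), $\mathbb E|M_T-M_T'|^2\le C\sqrt T$. By (2), $\mathbb Eh(M_T')\ge G_T$. Thus $\mathbb Eh(M_T)\ge G_T-CT^{1/4}$.

*Case $\dim\Lambda(P)\le1$.* Let the endpoints of $\Lambda(P)$ be $\lambda^\circ\pm d$. Then $\mathbb Eh(M_T)=\mathbb E|d\cdot M_T|$. The function $s(\phi)=\mathbb E_\phi(d\cdot(\mathbf c-\boldsymbol\rho))^2$ is linear. Let $s_*$ be its minimum on $\Phi^*(P)$.

By (20), the conditional variance $v_t$ of $d\cdot\mathbf c_t$ is at least $s(\phi_t)-C\Delta(\phi_t)$. The average control $\bar\phi$ satisfies
$$T(\mathbf C_P\bar\phi-\boldsymbol\rho)\le-M_T,\qquad T(J-R_P\bar\phi)=\mathcal D.$$
So $\mathbb E\operatorname{dist}(\bar\phi,\Phi^*(P))\le C/\sqrt T$, by (19) and (21). The predictable process $w_t=(Ts_*-\sum_{j\le t}v_j)^+$ therefore has $\mathbb Ew_T\le C\sqrt T$.

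Let $\mathsf N$ be standard normal, $a=T^{1/3}$, and $f(x,w)=\mathbb E|x+\sqrt{w+a^2}\,\mathsf N|$. Then $f_w=f_{xx}/2\ge0$ and $|f_{xxx}|+|f_{ww}|\le C/a^2$. By Taylor's theorem, the conditional drift of $f(d\cdot M_t,w_t)$ is
$$\tfrac12\big(v_t-(w_{t-1}-w_t)\big)f_{xx}(d\cdot M_{t-1},w_t)+O(a^{-2}).$$
The first term is nonnegative. Summing, and using $f(x,w)\le|x|+\sqrt w+a$, gives
$$\mathbb E|d\cdot M_T|\ge\sqrt{Ts_*}\,\mathbb E|\mathsf N|-CT^{1/3}.$$
For the constant control attaining $s_*$, the first term of the drift vanishes. Since $f(x,w)\ge|x|$, this gives $G_T\le\sqrt{Ts_*}\,\mathbb E|\mathsf N|+CT^{1/3}$. Hence $\mathbb Eh(M_T)\ge G_T-CT^{1/3}$. ∎

### C.5 Proof of Theorem 5.3

Put $\bar\omega=\omega(\pi)+T^{-1/2}$. We may assume $\bar\omega\le1$, since $\mathbb E\mathcal D\ge0$ and $G_T\le C\sqrt T$. Set $\ell=\lceil\bar\omega^{3/4}T\rceil$ and $a=\bar\omega^{1/8}\sqrt T$. Split the horizon into blocks with lengths between $\ell$ and $2\ell$.

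Consider a block of length $m$ with average control $\bar\phi$. By the definition of $\omega$ and the bound $\mathbb E|M_t|\le C\sqrt T$,
$$m(\mathbf C_P\bar\phi-\boldsymbol\rho)=-\frac mT\mathbf B_{T+1}+\mathbf e,\qquad\mathbb E|\mathbf e|\le C\bar\omega T.$$
Also $J-R_P\bar\phi=\Delta_{\lambda_1}(\bar\phi)+\lambda_1\cdot(\boldsymbol\rho-\mathbf C_P\bar\phi)$. By (19) and (21), the projection $\phi^*$ of $\bar\phi$ onto $\Phi^*(P)$ satisfies
$$m\,\mathbb E|\bar\phi-\phi^*|\le C\bar\omega T.\tag{22}$$

Let $\widetilde U_t$ be the convolution of the $1$-Lipschitz function $U_t^P$ with $\mathcal N(0,a^2I)$. It differs from $U_t^P$ by at most $Ca$. Its second and third derivatives are bounded by $C/a$ and $C/a^2$. Define the linear function
$$\Sigma(\phi)=\mathbb E_\phi\big[D(\mathbf c-\boldsymbol\rho)(\mathbf c-\boldsymbol\rho)^\top D^\top\big].$$
Use a fixed $\phi\in\Phi^*(P)$ for $m$ steps in (2), convolve, and expand. This gives
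$$\widetilde U_{t+m}(y)\le\widetilde U_t(y)+\frac m2\big\langle\nabla^2\widetilde U_t(y),\Sigma(\phi)\big\rangle+C\ell^{3/2}/a^2.\tag{23}$$
This inequality is deterministic, so it also holds for the random control $\phi^*$.

Let $t$ be the number of rounds after the block. Let $y$ and $y'$ be the values of $DM$ at its start and end. By (20), the conditional covariance in round $j$ is $\Sigma(\phi_j)+O(\Delta(\phi_j))$. Also $\mathbb E|y'-y|^3\le C\ell^{3/2}$. Taylor's theorem and (19) give
$$\mathbb E\widetilde U_t(y')\ge\mathbb E\Big[\widetilde U_t(y)+\frac m2\big\langle\nabla^2\widetilde U_t(y),\Sigma(\bar\phi)\big\rangle\Big]-C\ell^{3/2}/a^2-C\sqrt T/a.$$
Combining this with (22) and (23),
$$\mathbb E\widetilde U_t(y')\ge\mathbb E\widetilde U_{t+m}(y)-C\big(\ell^{3/2}/a^2+\bar\omega T/a\big).$$
Sum over the at most $T/\ell$ blocks. Since $\mathbb Eh(M_T)=\mathbb EU_0^P(DM_T)$,
$$\mathbb Eh(M_T)\ge G_T-C\Big(a+\frac{T\sqrt\ell}{a^2}+\frac{\bar\omega T^2}{\ell a}\Big)\ge G_T-C\bar\omega^{1/8}\sqrt T.$$
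Finally, $\bar\omega^{1/8}\sqrt T\ge T^{7/16}$, which absorbs the error in Theorem 5.1. ∎
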